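# Sieving Instance-Dependent Label Noise: The Limits of a Finite-Width Head

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample sieve cleans a noisy dataset by alternately training a model and discarding the examples that the model distrusts. Cheng et al. (2021) guarantee that their confidence regularized sieve, CORES², separates clean from corrupted examples perfectly, given enough data and infinite model capacity. We determine what remains of this guarantee when one part of the model is finite, namely the width $d$ of the layer that feeds the softmax. We allow any label-free regularizer, any selection rule, and any number of classes. For noise rates at most $\eta\le0.4$ and $T\le1+\log_2\log_2d$ rounds, the optimal worst-case fraction of misjudged examples is
$$\eta^{\Theta\left(d^{\,2-2^{1-T}}\right)},$$
with absolute constants. Successive rounds thus give the exponents $d,d^{3/2},d^{7/4},\dots$. For larger $T$ the exponent is $(dT)^2$, up to a logarithmic factor. In comparison, the threshold of CORES² has error $\Omega(\eta/d)$ with any accurate classifier, however many rounds are used.

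## 1 Introduction

Annotation errors often depend on the instance being annotated, and their rates are then hard to estimate. Sample selection avoids this estimation. A model is trained on the currently trusted examples, its outputs decide which examples to trust next, and the process repeats.

Cheng et al. (2021) support this approach with a guarantee. They add a confidence regularizer to the cross-entropy (CE) loss and compare the loss of each example with a closed-form threshold. Their Corollary 1 states that the division is perfect when the model has infinite capacity and the sample is large enough. In that limit one round suffices, and their main argument for a dynamic sieve concerns variance.

However expressive its body, a standard network ends in a linear head of some finite width. We keep unlimited data and an arbitrary feature extractor, and restrict only this width. We ask how much a better regularizer, a better threshold, or more rounds can then achieve.

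Our contributions are as follows. 1) We construct instance-dependent noise on which every sieve of width $d$ with $T\le1+\log_2\log_2d$ rounds has error at least $\eta^{O(d^{2-2^{1-T}})}$, even if it is designed with knowledge of the distribution. 2) For any number of rounds, we prove the lower bound $(\eta/(dT))^{O((dT)^2)}$. 3) We construct sieves that match the first exponent up to a constant factor and the second up to a logarithmic factor. 4) We show that the threshold of CORES² is far from these limits.

**Other related works** The output dimension needed for consistent classification has been studied for a single round of convex training (Ramaswamy & Agarwal, 2016; Ramaswamy et al., 2018; Zhang & Scott, 2023; Nueve et al., 2024). Several rounds resemble adaptive sparse recovery, where $O(\log\log K)$ measurements find a dominant coordinate among $K$ with constant probability (Indyk et al., 2011). That result might suggest an error that is doubly exponentially small in $T$. Our lower bounds rule this out. Appendix A gives further comparisons and the sources of our techniques.

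## 2 Sample Sieves of Finite Width

Let $(X,Y,\widetilde Y)$ be an instance, its clean label, and its noisy label, with labels in $[K]$. Write $p_j(x)=\mathbb P(\widetilde Y=j\mid X=x)$ and $\ell(f,j)=-\ln f[j]$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. All rules are measurable.

**Assumption 1** (Bounded noise). *$Y=y(X)$ is a function of $X$, and $p_{y(x)}(x)\ge1-\eta$ for all $x$, where $0<\eta\le0.4$.*

### 2.1 Regularized Training

In round $t$, the model maps $x$ to a feature $z_t(x)\in\mathbb R^d$. A head with rows $w_t(j)\in\mathbb R^d$ and biases $a_t(j)$ maps a feature to the prediction
$$f_t(z)=\operatorname{softmax}\big(\langle w_t(j),z\rangle+a_t(j)\big)_{j\in[K]}.$$
The example $(x,j)$ is used for training if $j$ belongs to a list $L_{t-1}(x)$, where $L_0(x)=[K]$. The feature extractor is unrestricted, so the population objective separates over instances. At $x$ it is
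$$\sum_{j\in L_{t-1}(x)}p_j(x)\big[\ell(f_t(z),j)+R_t(z)\big].\tag{1}$$

The regularizer $R_t$ is arbitrary and need not be convex. It may be the entropy of the prediction, or the confidence regularizer
$$\ell_{\rm CR}=-\beta\sum_j\mathbb P(\widetilde Y=j)\,\ell(f_t(z),j),$$
with or without clipping. Up to an additive constant, (1) depends on $x$ only through
$$s_t(x)=\sum_{j\in L_{t-1}(x)}p_j(x)\,\big(1,w_t(j)\big)\in\mathbb R^{d+1}.\tag{2}$$

**Assumption 2** (Ties carry no side information). *The feature $z_t(x)$ is a function of $s_t(x)$ and $z_1(x),\dots,z_{t-1}(x)$. It minimizes (1) whenever a minimizer exists.*

### 2.2 The Dynamic Sieve

After training, an arbitrary rule computes $L_t(x)\subseteq[K]$ from $z_1(x),\dots,z_t(x)$. The heads, regularizers and rules of $T$ rounds form a *$(d,T)$-sieve*. A sieve should keep clean examples throughout and remove corrupted ones by the end, so its error is
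$$\mathrm{err}=\mathbb P\big(\widetilde Y=Y,\ \widetilde Y\notin L_t(X)\text{ for some }t\big)+\mathbb P\big(\widetilde Y\ne Y,\ \widetilde Y\in L_T(X)\big).$$
We study
$$\varepsilon^*(d,T,\eta)=\sup_{K,\ \text{distributions satisfying Assumption 1}}\ \ \inf_{(d,T)\text{-sieves}}\mathrm{err}.$$

**Scope of the model** The sieve is chosen after the distribution. Jointly trained heads and a perfectly tuned $\beta$ are therefore covered. Assumption 2 holds automatically when (1) has a unique minimizer. The model does not cover losses whose label-dependent part is nonlinear in the logits, such as the mean absolute error. It also excludes consistency terms that couple different instances.

**How good is the threshold of CORES²?** Equation (4) of Cheng et al. keeps a label exactly when its logit exceeds the mean logit. This rule has an error floor even under symmetric noise.

**Theorem 1.** *Let $K\ge16(d+1)$, let the classes be equally likely, and let each wrong label have probability $\eta/(K-1)$. Suppose the last model gives the clean label the strictly largest logit with probability at least $1/2$. If $L_T$ consists of the labels with logit above the mean, then $\mathrm{err}\ge\eta/(64(d+1))$.*

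The proof is in Appendix B.2.

## 3 Theoretical Limits of Sample Sieves

### 3.1 Lower Bounds

**Theorem 2** (Main Theorem: The Limit of $T$ Rounds). *If $d\ge2^{2^{T-1}}$, then*
$$\varepsilon^*(d,T,\eta)\ge\eta^{\,Cd^{2-2^{1-T}}}.$$

The following intuition explains the exponent, with factors of $\ln(1/\eta)$ suppressed. Suppose a fraction $e^{-b}$ of the labels remains. The remaining noise is then typically $e^{-b}$, so the next round can measure about $db$ nats. With probability about $e^{-kb}$, however, $k$ wrong labels with geometrically decreasing weights have all survived. The information is then shared among $k+1$ labels, and only about $db/k$ nats concern the clean one.

A sieve with error $e^{-E}$ must handle $k=E/b$. Its progress is therefore limited to $b\mapsto db^2/E$. Starting from $b=d$ and reaching $b=E$ in round $T$ gives $E=d^{2-2^{1-T}}$. Appendix B.1 gives the proof.

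The next theorem has no restriction on the number of rounds. It is proved in Appendix B.3.

**Theorem 3.** *For all $d,T\ge1$,*
$$\varepsilon^*(d,T,\eta)\ge\big(\eta/(dT)\big)^{C(dT)^2}.$$

Both hard distributions are invariant under permutations of the classes, so their noisy priors are uniform. They satisfy the two assumptions of Cheng et al., and every $\beta\ge\eta K$ meets the condition in Theorem 4 of that paper. The obstruction comes from the width.

### 3.2 Sieves That Attain the Bounds

**Theorem 4.**

*(i) If $d\ge2^{2^{T-1}}$, then $\varepsilon^*(d,T,\eta)\le\eta^{\,cd^{2-2^{1-T}}}$.*

*(ii) If $T\ge C\ln\ln(16d)$, then $\varepsilon^*(d,T,\eta)\le\eta^{\,c(dT)^2}$.*

The sieves are constructed in Appendix B.4. They use $\ell_{\rm CR}$ with $\beta=1$ and a uniform prior, a ridge penalty on the features, and random frozen heads. They know nothing about the noise except the bound $\eta$. Thus the confidence regularizer with a ridge penalty is already sufficient. The improvement over Theorem 1 comes from the heads and the selection rule.

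**Corollary 1.** *If $d\ge2^{2^{T-1}}$, then $\ln(1/\varepsilon^*)=\Theta\big(d^{2-2^{1-T}}\ln(1/\eta)\big)$. For all $d$ and $T$, the quantity $\ln(1/\varepsilon^*)$ is within a factor $O(\ln(2dT))$ of $(dT)^{2-2^{1-T}}\ln(1/\eta)$.*

The proofs also show when a perfect division is possible.

**Corollary 2.** *Zero error is attainable whenever $K\le(\lceil1/\eta\rceil-1)^{dT}$. There is a distribution with $K\le(dT/\eta)^{CdT}$ on which no $(d,T)$-sieve has zero error.*

## 4 Conclusions

With a head of finite width, repeated sieving helps even when data are unlimited. The second round raises the optimal error exponent from $d$ to $d^{3/2}$. Each further round halves the gap between the power of $d$ and $2$. After $O(\log\log d)$ rounds the exponent grows essentially quadratically in $dT$.

These limits are information-theoretic. The hard distributions need exponentially many classes, as Corollary 2 shows. The optimal sieves use high precision and exhaustive decoding, and we do not propose them as practical methods. It remains open whether the logarithmic gap for large $T$ can be closed, and whether the same rates are possible without ever discarding a clean example.

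## References

- H. Cheng, Z. Zhu, X. Li, Y. Gong, X. Sun, and Y. Liu. Learning with instance-dependent label noise: A sample sieve approach. *ICLR*, 2021.
- K. Do Ba, P. Indyk, E. Price, and D. Woodruff. Lower bounds for sparse recovery. *SODA*, 2010.
- D.-J. Feng and H. Hu. Dimension theory of iterated function systems. *Comm. Pure Appl. Math.*, 2009.
- P. Indyk, E. Price, and D. Woodruff. On the power of adaptivity in sparse recovery. *FOCS*, 2011.
- R. Kunsch, E. Novak, and M. Wnuk. Randomized approximation of summable sequences: adaptive and non-adaptive. arXiv:2308.01705, 2024.
- Y. Li, V. Nakos, and D. Woodruff. On low-risk heavy hitters and sparse recovery schemes. arXiv:1709.02919, 2017.
- E. Nueve, B. Waggoner, D. Kimpara, and J. Finocchiaro. Trading off consistency and dimensionality of convex surrogates for the mode. arXiv:2402.10818, 2024.
- G. Patrini, F. Nielsen, R. Nock, and M. Carioni. Loss factorization, weakly supervised learning and label noise robustness. *ICML*, 2016.
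- E. Price and D. Woodruff. Lower bounds for adaptive sparse recovery. *SODA*, 2013.
- H. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 2016.
- H. Ramaswamy, A. Tewari, and S. Agarwal. Consistent algorithms for multiclass classification with an abstain option. *Electron. J. Statist.*, 2018.
- J. Zhang and C. Scott. Label embedding via low-coherence matrices. arXiv:2305.19470, 2023.

# Appendix

Appendix A discusses earlier work. Appendix B proves the main theorem first and then the other results in order.

## A Further Related Works

*Dimension of surrogate losses.* Convex surrogates that are consistent for the 0-1 loss on all distributions need dimension $K-1$ (Ramaswamy & Agarwal, 2016). If one label has probability above $1/2$, a binary code of length $\lceil\log_2K\rceil$ suffices (Ramaswamy et al., 2018). Zhang & Scott (2023) and Nueve et al. (2024) trade dimension against low-noise conditions. These are the closest results in learning theory, and they concern one round. The first phase of our sieve is a $q$-ary version of the binary code. The reduction to (2) is a pointwise form of loss factorization (Patrini et al., 2016).

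*Sparse recovery.* Our upper bound follows the hash-and-shrink strategy of Indyk et al. (2011). Price & Woodruff (2013) prove round lower bounds for $\ell_2$ noise at constant failure probability. Kunsch et al. (2024) prove non-adaptive lower bounds for $\ell_1$ noise, and Li et al. (2017) study small failure probabilities. Geometrically weighted superpositions appear in the non-adaptive lower bound of Do Ba et al. (2010), which is close to our case $T=1$. Lemma 2 below is a finite-depth form of that idea, and is related to the projection entropy of Feng & Hu (2009). To our knowledge, the exponents for $T\ge2$ are new.

## B Proofs of the Theorems

Both lower bounds use instances $x\in\mathbb R_+^K$ of the form
$$x=e_Y+\frac{\eta}{2K}\mathbf 1+\sum_{t=1}^T\xi_t,\qquad p(x)=\frac{x}{\|x\|_1}.\tag{3}$$
Here $Y$ is uniform on $[K]$, and the *layers* $\xi_t\ge0$ have total mass at most $\eta/2$. Since $p_Y\ge1/(1+\eta)\ge1-\eta$, the instance determines $Y$ and Assumption 1 holds.

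We say that the sieve *fails* at $x$ if $Y\notin L_t(x)$ for some $t$, or if $L_T(x)\ne\{Y\}$. Let $\delta$ be the probability of failure. Every $p_j$ is at least $\eta/(4K)$, so
$$\mathrm{err}\ge\eta\delta/(4K).\tag{4}$$

A *maximal basis* of a finite family of vectors is a basis of their span, chosen from the family, with the largest volume. By Cramer's rule, every member of the family has coordinates in $[-1,1]$ in such a basis. Ties in all finite choices are broken by a fixed order.

### B.1 Proof of Theorem 2

Put $\bar w_t(j)=(1,w_1(j),\dots,w_t(j))\in\mathbb R^{M_t}$, where $M_t=dt+1$.

**Lemma 1.** *Suppose $x'-x$ is supported on $\bigcap_{r<t}L_r(x)$ and $\sum_j(x'-x)_j\bar w_t(j)=0$. Then $L_t(x')=L_t(x)$.*

*Proof.* The first coordinate gives $\|x'\|_1=\|x\|_1$. Let $r\le t$, and suppose the two runs agree before round $r$. Then
$$s_r(x')-s_r(x)=\|x\|_1^{-1}\sum_j(x'-x)_j(1,w_r(j))=0,$$
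so they also agree in round $r$. ∎

**Lemma 2.** *Let $V_0,\dots,V_k$ be i.i.d. vectors in $[-N,N]^r$ with finite support, where $N\ge1$. Let $U$ be independent and uniform on $[0,1]^r$. If $1/\lambda\ge2$ is an integer and $0<\sigma\le1$, then $O=\sum_{i=0}^k\lambda^iV_i+\sigma U$ satisfies*
$$I(V_0;O)\le r\ln\frac1\lambda+\frac r{k+1}\ln\frac{5N}\sigma .$$

*Proof.* Let $O'=\sum_{i=0}^k\lambda^iV_i+\lambda^k\sigma U$. It lies in a cube of side $5N$. Comparing differential entropies gives
$$\sum_{i=0}^kI(V_i;O'\mid V_{<i})=h(O')-r\ln(\lambda^k\sigma)\le r\ln\frac{5N}{\lambda^k\sigma}.$$
The $i$-th term equals $I(V_i;O_i')$, where
$$O_i'=\sum_{l=0}^{k-i}\lambda^lV_{i+l}+\lambda^{k-i}\sigma U.$$
Add to $O_i'$ fresh copies of $V_0$ with weights $\lambda^{k-i+1},\dots,\lambda^k$. Also add $\lambda^{k-i}\sigma$ times an independent uniform point of $\{0,\dots,\lambda^{-(k-i)}-1\}^r$. Together with $V_i$, the result has the law of $(V_0,O)$. By data processing, each of the $k+1$ terms is at least $I(V_0;O)$. ∎

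**Step 1: The distribution.** Let $\Lambda=\ln(1/\eta)$ and $G=d^{2^{1-T}}\ge2$. For a large absolute constant $\Gamma$, set $b_0=0$ and
$$\Delta_t=\frac{\Gamma\Lambda d\,G^{2^{t-1}-1}}{t^3},\qquad b_t=\sum_{r\le t}\Delta_r,\qquad K=\lceil2e^{b_T}\rceil,$$
$$\frac1{\lambda_t}=2^t\Big\lceil\frac6\eta\Big\rceil,\qquad N_t=\lceil4M_te^{b_{t-1}}\rceil,\qquad k_1=d,\qquad k_t=\Big\lceil\frac{\Gamma td}{G^{2^{t-2}}}\Big\rceil\quad(t\ge2).$$
In (3), take
$$\xi_t=\sum_{i=1}^{k_t}\lambda_t^i\,e_{J_{t,i}}+\frac{\lambda_t}{N_t}\sum_{i=1}^{N_t}U_{t,i}\,e_{B_{t,i}}.$$
The labels $J_{t,i}$ and $B_{t,i}$ are uniform on $[K]$, the $U_{t,i}$ are uniform on $[0,1]$, and all are independent of each other and of $Y$. The layers have total mass at most $\sum_t3\lambda_t\le\eta/2$.

Define
$$I_t=M_t\ln\frac1{\lambda_t}+\frac{M_t}{k_t}\ln\frac{5N_t^2}{\lambda_t}.$$
We claim that $\Gamma$ can be fixed so that
$$3I_t+2\le\Delta_t,\qquad b_T+\sum_tk_t(b_{t-1}+1)=O(\Lambda d^2/G).\tag{5}$$
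In the following estimates, $c$ and $C$ do not depend on $\Gamma$. Since $G\ge2$ and $\Delta_t/\Delta_{t-1}\ge G^{2^{t-2}}/8$, we have $b_t\le C\Delta_t$ and $\Delta_t\ge c\Gamma\Lambda dt^2$. The definitions give
$$I_t\le C\big[t^2d\Lambda+td(b_{t-1}+\ln d)/k_t\big]\le C\Delta_t/\Gamma.$$
The last step uses $k_1=d$ for $t=1$, and $b_{t-1}+\ln d\le C\Delta_{t-1}$ for $t\ge2$. This proves the first claim for large $\Gamma$.

For the second, $b_T\le C\Delta_T\le C\Gamma\Lambda d^2/G$ and $k_1\le d^2/G$. For $2\le t\le T$ we have $G^{2^{t-2}}\le\sqrt d$, so rounding at most doubles $k_t$. Hence $k_t(b_{t-1}+1)\le C\Gamma^2\Lambda d^2/(Gt^2)$, which is summable in $t$.

**Step 2: Nested sets of labels.** Fix a sieve. We define sets $[K]=S_0\supseteq S_1\supseteq\cdots$ with $|S_t|\ge Ke^{-b_t}$, stopping at the first layer that does not pass the test below. Suppose $S=S_{t-1}$ is given, and drop the index $t$.

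Among the indices $i$ with $B_i\in S$, choose a set $A$ whose vectors $\bar w(B_i)$ form a maximal basis. Let $S^\circ$ consist of the $j\in S$ for which $\bar w(j)$ lies in the span of this basis and has coordinates in $[-N,N]$. Call $B$ *good* if $|S^\circ|\ge|S|/2$.

The probability that $B$ is good is at least $1/2$. To see this, draw one more uniform label $B_0$. Call $i\in\{0,\dots,N\}$ exceptional if $B_i\in S$ and $\bar w(B_i)$ is not a combination, with coefficients in $[-1,1]$, of the other sampled vectors whose labels lie in $S$. Exceptional indices belong to every maximal basis of the enlarged family, so there are at most $M$ of them. If $B_0\in S\setminus S^\circ$, then $0$ is exceptional. By exchangeability,
$$\mathbb E|S\setminus S^\circ|\le KM/(N+1)\le|S|/4,$$
and Markov's inequality applies.

For good $B$, consider
$$O=\bar w(Y)+\sum_{i=1}^k\lambda^i\bar w(J_i)+\frac\lambda N\sum_{i\in A}U_i\bar w(B_i).\tag{6}$$
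Let $\nu$ be the reference law under which $Y,J_1,\dots,J_k$ are uniform on $S^\circ$ and the $U_i$ are uniform on $[0,1]$, all independently. Since $O$ depends on $Y$ only through $\bar w(Y)$, Lemma 2 in the chosen basis gives $I_\nu(Y;O)\le I_t$. Put
$$\pi_o(j)=\nu(Y=j\mid O=o),\qquad S(o)=\Big\{j\in S^\circ:\pi_o(j)\ge\frac1{4|S^\circ|}\Big\}.$$
Call $o$ *good* if $\mathrm{KL}(\pi_o\|\mathrm{Unif}(S^\circ))\le2I_t$. By Markov's inequality this has $\nu$-probability at least $1/2$. Since $\pi_o(S(o))\ge3/4$, data processing shows that a good $o$ satisfies
$$\tfrac34\ln\big(|S^\circ|/|S(o)|\big)-\ln2\le2I_t.$$
By (5), it follows that $|S(o)|\ge|S|e^{-3I_t-2}\ge Ke^{-b_t}$.

Layer $t$ *passes* if the actual variables satisfy three conditions:

- $B$ is good;
- $Y,J_1,\dots,J_k\in S^\circ$;
- the value $O$ in (6) is good and $Y\in S(O)$.

In that case we set $S_t=S(O)$.

**Step 3: The probability that all layers pass.** The test at layer $t$ depends only on $Y$, $S_{t-1}$, and the variables of that layer. Let $F_t(y,S)$ be the probability that layers $t+1,\dots,T$ pass, starting from $Y=y$ and $S_t=S$. Put
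$$\phi_t=\min_{|S|\ge Ke^{-b_t}}\ \sum_{y\in S}F_t(y,S).$$
Then $\phi_T\ge1$. Conditioning on the variables of layer $t$ gives
$$\sum_{y\in S}F_{t-1}(y,S)=\mathbb E_B\Bigg[\mathbf 1_{B\text{ good}}\Big(\frac{|S^\circ|}K\Big)^{k_t}\sum_{y\in S^\circ}\int_{o\text{ good},\ y\in S(o)}F_t(y,S(o))\,\nu(do\mid y)\Bigg].$$
Where $y\in S(o)$, Bayes' rule gives $\nu(do\mid y)=|S^\circ|\pi_o(y)\,\nu(do)\ge\nu(do)/4$. Hence $\phi_{t-1}\ge\frac1{16}(2e^{b_{t-1}})^{-k_t}\phi_t$, and
$$\mathbb P(\text{all layers pass})=\frac{\phi_0}K\ge\frac{16^{-T}}K\exp\Big(-\sum_tk_t(b_{t-1}+1)\Big).\tag{7}$$

**Step 4: A sieve that rarely fails must keep $S_t$.** Let $Z_t$ be the event that layers $1,\dots,t$ pass, that $S_r\subseteq L_r(x)$ for all $r<t$, and that $S_t\not\subseteq L_t(x)$. We show that
$$\mathbb P(Z_t)\le4K^2\delta.\tag{8}$$

Fix $y_0\in[K]$. Condition on the variables of all layers other than $t$, and on the labels $B_{t,i}$. Compute $S_{t-1}$, $A$ and $S^\circ$ *with $y_0$ in place of $Y$*. If an earlier layer does not pass or $B$ is not good, then $Z_t\cap\{Y=y_0\}$ is impossible.

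Otherwise, condition also on $(U_{t,i})_{i\notin A}$ and on the event $Y,J_{t,1},\dots,J_{t,k_t}\in S^\circ$. This event contains $Z_t\cap\{Y=y_0\}$. The sets were computed without using $Y$, so the remaining variables have law $\nu$. Define $O$ by (6).

Suppose some configuration with $O=o$ lies in $Z_t\cap\{Y=y_0\}$, and let $x$ be its instance. Let $x'$ come from any other configuration with $O=o$. Then $x'-x$ is supported on $S_{t-1}\subseteq\bigcap_{r<t}L_r(x)$, and $\sum_j(x'-x)_j\bar w_t(j)=0$. By Lemma 1, all configurations with $O=o$ have the same list $L_t$.

This list omits some $j\in S(o)$, and the sieve fails whenever $Y=j$. So the conditional failure probability is at least $\pi_o(j)\ge1/(4K)$. Under the above conditioning, we therefore have almost surely
$$\mathbb P(Z_t,\,Y=y_0\mid O)\le4K\,\mathbb P(\text{fail}\mid O).$$
Integrating and summing over $y_0$ proves (8).

**Step 5: Conclusion.** If all layers pass and no $Z_t$ occurs, then $L_T(x)\supseteq S_T$ and $|S_T|\ge2$, so the sieve fails. Thus
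$$\mathbb P(\text{all layers pass})\le(1+4TK^2)\delta.$$
Together with (4) and (7), this gives
$$\ln\frac1{\mathrm{err}}\le\ln\frac{20T}\eta+4\ln K+T\ln16+\sum_tk_t(b_{t-1}+1).$$
By (5) and $T\le d$, the right side is $O(\Lambda d^2/G)=O\big(\Lambda d^{2-2^{1-T}}\big)$. ∎

### B.2 Proof of Theorem 1

Let $s=K/(8(d+1))\ge2$. Let $S$ be the set of classes $y$ having an instance on which the logit of $y$ is strictly largest and $|L_T|\le s$. For each $y\in S$, take the logits of one such instance, subtract their mean, and divide by the entry at $y$.

Each resulting row sums to zero and has at most $s$ positive entries, each at most $1$. Its $\ell_1$ norm is therefore at most $2s$. The $S\times S$ submatrix has trace $|S|$, rank at most $d+1$, and spectral radius at most $2s$. Hence $|S|\le2s(d+1)=K/4$.

It follows that $|L_T(X)|>s$ with probability at least $1/4$. Thus
$$\mathrm{err}\ge\frac14\cdot\frac{\eta(s-1)}{K-1}\ge\frac\eta{64(d+1)}.\qquad∎$$

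### B.3 Proof of Theorem 3

Let $D=d+1$, $M=DT$, $\sigma=\eta/(4M)$, and $K=2\lceil4/\sigma\rceil^M$. In (3), take
$$\xi_t=\sum_{i=1}^D\big[(\sigma+U_{t,i})e_{B_{t,i}}+(\sigma-U_{t,i})e_{B'_{t,i}}\big].$$
All labels are uniform on $[K]$, all $U_{t,i}$ are uniform on $[-\sigma,\sigma]$, and all variables are independent. Call their law $P$. Every instance has mass $1+\eta$, so $s_t=A_tx$ for a $D\times K$ matrix $A_t$ determined by $s_1,\dots,s_{t-1}$.

Fix a sieve. We construct a law $Q$ under which it fails with probability at least $1/2$, and then compare $Q$ with $P$.

**Constructing $Q$.** Let $\mathcal F_t(S)$ be the simplex of nonnegative vectors supported on $S$ with mass $1+2D\sigma(T-t)\le2$. We maintain a set $S_t$ and an affine map $\Phi_t$ such that all instances $\Phi_t(f)$ with $f\in\mathcal F_t(S_t)$ produce the same $s_1,\dots,s_t$. Initially $S_0=[K]$ and $\Phi_0(f)=f+\frac\eta{2K}\mathbf 1$.

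At step $t$ the matrix $A_t$ is known. On $\mathcal F_{t-1}(S_{t-1})$ we can write $A_t\Phi_{t-1}(f)=\sum_jf_jv(j)$ for some vectors $v(j)\in\mathbb R^D$. Choose pairs $B_{t,i},B'_{t,i}\in S_{t-1}$ whose differences $v(B_{t,i})-v(B'_{t,i})$ form a maximal basis of all such differences. Fill any remaining pairs with two equal labels from $S_{t-1}$.

In this basis, $v(S_{t-1})$ lies in a translate of a unit cube. By pigeonhole, there is $S_t\subseteq S_{t-1}$ with $|S_t|\ge|S_{t-1}|/\lceil4/\sigma\rceil^D$ on which all differences have coordinates in $[-\sigma/4,\sigma/4]$.

Fix $f^\circ\in\mathcal F_t(S_t)$. For $f\in\mathcal F_t(S_t)$, let $\gamma_t(f)$ be the coordinates of $\sum_j(f-f^\circ)_jv(j)$, padded with zeros. The two vectors have equal mass at most $2$, so $\gamma_t(f)\in[-\sigma/2,\sigma/2]^D$. Now draw $V_t$ uniformly from $[-\sigma/2,\sigma/2]^D$, and set
$$U_t=V_t-\gamma_t(f),\qquad\Phi_t(f)=\Phi_{t-1}(f+\xi_t).$$
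Then $f+\xi_t\in\mathcal F_{t-1}(S_{t-1})$, and the term $-\gamma_t(f)$ cancels the dependence of $A_t\Phi_t(f)$ on $f$. This maintains the invariant.

At the end $|S_T|\ge2$. Choose $Y$ uniformly from $S_T$ and put $x=\Phi_T(e_Y)$. This defines $Q$. The final list does not depend on the choice of $Y$, so $Q(\text{fail})\ge1/2$.

**Comparing $Q$ with $P$.** Fix values of all $2M+1$ labels. The vector $U$ is obtained from $V$ by the replacements
$$V_t\mapsto V_t-\gamma_t\Big(e_Y+\sum_{r>t}\xi_r\Big),\qquad t=T,\dots,1,$$
where a shift is taken to be zero if it is undefined. Each shift depends only on $V_{<t}$ and $U_{>t}$. By Fubini's theorem, each replacement preserves Lebesgue measure.

Hence $Q$ gives these labels, together with $U\in E$, probability at most $\sigma^{-M}\operatorname{vol}(E)$. For $E\subseteq[-\sigma,\sigma]^M$, the same event has $P$-probability $K^{-2M-1}(2\sigma)^{-M}\operatorname{vol}(E)$. So $Q\le2^MK^{2M+1}P$, and
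$$\delta\ge2^{-M-1}K^{-2M-1}.$$
Since $\ln K=O(dT\ln(dT/\eta))$, (4) completes the proof. ∎

### B.4 Proof of Theorem 4

Take zero biases and $R_t(z)=\frac12\|z\|^2-\frac1K\sum_j\ell(f_t(z),j)$. If the list has positive mass, the unique minimizer of (1) is
$$z_t=\frac{\sum_{j\in L_{t-1}}p_jw_t(j)}{\sum_{j\in L_{t-1}}p_j}-\frac1K\sum_jw_t(j).$$
By holding the list fixed for $\lceil m/d\rceil$ rounds, the sieve can therefore compute the $p$-weighted average over the list of any fixed embedding of the labels in $\mathbb R^m$. We call this a *phase*. Let $q=\lceil1/\eta\rceil-1$, so that $\max(2,\eta^{-1/2})\le q<1/\eta$.

**Lemma 3.** *Let $m_1\ge64$ and $H_1=q^{m_1}$. For $i<n$, take positive integers $k_i\le m_1$ and $g_i$, and put $H_{i+1}=H_i^{g_i}$ and $m_{i+1}=32k_ig_i$. There is a random sieve with $\sum_{i\le n}\lceil m_i/d\rceil$ rounds whose expected error, on every distribution satisfying Assumption 1, is at most*
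$$H_n^{-1}+\sum_{i<n}H_i^{-k_i/4}.$$

*Proof.* Phase $i$ uses an independent uniformly random map $h_i:[K]\to[H_i]$ and a codebook $u_i:[H_i]\to[-1,1]^{m_i}$. It averages the embedding $u_i\circ h_i$, decodes one bucket, and removes all labels outside that bucket. Fix an instance with clean label $y$. We show how to decode $h_i(y)$.

*First phase.* Use the grid $\{0,\frac1{q-1},\dots,1\}^{m_1}$ as the codebook. If a coordinate of the codeword of $y$ is $a$, the same coordinate of the average lies in $(1-\eta)a+[0,\eta]$. These intervals are disjoint because $q\eta<1$. Decoding is therefore always correct.

*Later codebooks.* For phase $i+1$, write $H=H_i$, $k=k_i$, $g=g_i$, $m=32kg$, and $\theta=H^{-1/4}$. Then $\theta\le2^{-m_1/4}<1/(40k)$. There are $H^g$ codewords satisfying
$$\Big\|\sum_h\alpha_hu(h)\Big\|_\infty\ge\theta\|\alpha\|_\infty\quad\text{for every $2k$-sparse }\alpha.\tag{9}$$
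Indeed, draw them uniformly from $[-1,1]^m$. A violation puts one codeword within $\theta$ of a combination of $2k-1$ others with coefficients in $[-1,1]$. Round these coefficients to a grid with spacing at most $\theta/k$ and at most $\theta^{-2}$ points. The distance is then at most $2\theta$. For fixed indices and grid coefficients, this has probability at most $(2\theta)^m\le\theta^{m/2}$. The union bound is
$$(H^g\theta^{-2})^{2k}\theta^{m/2}=H^{k-2kg}<1.$$

*Later decoding.* Let $S$ be the set of labels $j\ne y$ with $h_r(j)=h_r(y)$ for all $r\le i$. Labels belong to $S$ independently, each with probability at most $\theta^4$. Hence $Z=\sum_{j\in S}\min(1,p_j/\theta^2)$ has mean at most $\theta^2$. The Chernoff bound gives
$$\mathbb P(Z\ge k)\le(e\theta^2/k)^k\le H^{-k/4}.$$

Suppose $Z<k$ and the earlier phases were correct. The list is then $S\cup\{y\}$ and has mass at least $0.6$. Fewer than $k$ labels of $S$ have $p_j>\theta^2$, and the others have total mass below $k\theta^2$.

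The observed average is thus within $2k\theta^2$ of a $k$-sparse combination of codewords, whose coefficient is at least $0.6$ at $h_{i+1}(y)$ and at most $0.4$ elsewhere. By (9), any $k$-sparse fit of this accuracy has the same coefficients up to $4k\theta<0.1$. Its largest coefficient identifies $h_{i+1}(y)$.

If all phases are correct, $y$ is never removed. A wrong label $j$ then remains only if $h_n(j)=h_n(y)$, which has probability $1/H_n$. ∎

For each distribution, some realization of the hash maps attains the bound of Lemma 3. It remains to choose the parameters.

**Part (i).** Keeping every example gives error at most $\eta$, so we may assume that $d$ exceeds a large constant. Let $G=d^{2^{1-T}}\ge2$ and $g=\lceil G\rceil\le\min(2G,G^{1.6})$. Take
$$n=T,\qquad m_1=d,\qquad g_i=g^{2^{i-1}},\qquad k_i=\lfloor d/(32g_i)\rfloor.$$
For $i<T$ we have $g_i\le d^{0.8}$, so $k_i\ge d/(64g_i)$. Each phase takes one round, and $\ln H_i=g^{2^{i-1}-1}d\ln q$. Therefore $k_i\ln H_i\ge d^2\ln q/(64g)$ and $\ln H_T\ge d^2\ln q/g$. The error is at most
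$$Tq^{-d^2/(512G)}\le\eta^{cd^2/G}.$$

**Part (ii).** Let $m_1=d\lfloor T/2\rfloor$, $\kappa=2^{-11}dT$, and $G_i=2^{2^{i-1}+i-2}$. Let $n$ be the first index with $G_n\ge\kappa$. For $i<n$, take $g_i=G_{i+1}/G_i$ and $k_i=\lceil\kappa/G_i\rceil\le2\kappa/G_i$. Then
$$m_{i+1}\le64\kappa G_{i+1}/G_i^2=2^{9-i}\kappa.$$
The number of rounds is at most $T/2+T/4+n$. Since $n=O(\ln\ln(16dT))$, this is at most $T$ when the constant in (ii) is large. Unused rounds leave the list unchanged. Finally, $\ln H_i=G_im_1\ln q$, so the error is at most $nq^{-\kappa m_1/4}\le\eta^{c(dT)^2}$. ∎

### B.5 Proofs of the Corollaries

*Corollary 1.* If $d\ge2^{2^{T-1}}$, combine Theorems 2 and 4(i), and note that $T^2=O(\ln(2d))$.

Otherwise $(dT)^{2^{1-T}}\le4$, and Theorem 3 gives the upper bound on $\ln(1/\varepsilon^*)$. Theorem 4(ii) gives the lower bound when $T\ge C\ln\ln(16d)$. In the remaining range, $T^2=O(\ln(2d))$. For $d\ge2$, use only the largest number of rounds allowed in Theorem 4(i), which gives $\varepsilon^*\le\eta^{cd^2}$. For $d=1$, use $\varepsilon^*\le\eta$. ∎

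*Corollary 2.* If $K\le q^{dT}$, run the first phase of Lemma 3 with $m_1=dT$ and an injective map in place of $h_1$. That phase does not need $m_1\ge64$. The second statement follows from the distribution in Appendix B.3. ∎
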